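\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\PI}{PI}
\DeclareMathOperator{\LSI}{LSI}
\DeclareMathOperator{\FK}{FK}
\DeclareMathOperator{\Ent}{Ent}

\title{Tightening defective log-Sobolev inequalities by mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $\R^n$ that satisfies a log-Sobolev inequality with constant $\alpha$ and defect $D$, and whose spectrum below $\lambda$ consists of at most $k$ eigenvalues, zero included. It is shown that $\mu$ is a mixture of at most $k$ measures, each satisfying a tight log-Sobolev inequality with inverse constant at most $C\bigl(\log^2(2k)/\alpha+(1+D)/\lambda\bigr)$, where $C$ is universal. The case $k=1$ is the tightening lemma of Rothaus. Examples show that neither of the two coefficients can be improved in order while the other is kept. In particular, the factor $\log^2k$ is necessary. Without a spectral assumption, $e^{D+1}$ components with constant of order $\alpha/(1+D)^2$ suffice. The exponent $2$ is optimal as long as the number of components is bounded in terms of $D$.
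\end{abstract}

\noindent\textbf{Keywords:} log-Sobolev inequality; Poincar\'e inequality; mixture; Rothaus lemma; higher-order spectral gap; metastability; expander graph.

\section{Introduction}

A finite mixture on $\R^n$ is a probability measure of the form
\begin{equation}\label{e:mix}
 \mu=p_1\mu_1+\dots+p_k\mu_k ,
\end{equation}
where the weights $p_i$ are positive and the components $\mu_i$ are probability measures. The components may overlap, and no densities are assumed. This work asks when a given measure can be written in the form \eqref{e:mix} with a prescribed number of components that all satisfy a log-Sobolev inequality, and how good their constant can be.

\begin{definition}[$\LSI(\alpha,D)$ and $\PI_k(\lambda)$]
Test functions are smooth and bounded, with bounded gradient. A probability measure $\mu$ satisfies the \emph{log-Sobolev inequality} $\LSI(\alpha,D)$ with constant $\alpha>0$ and defect $D\ge0$ if, for all test functions,
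\[
 \Ent_\mu[f^2]:=\int f^2\log\frac{f^2}{\int f^2\dd\mu}\dd\mu\le\frac2\alpha\int|\nabla f|^2\dd\mu+D\int f^2\dd\mu .
\]
The \emph{tight} inequality is $\LSI(\alpha):=\LSI(\alpha,0)$. The measure satisfies the \emph{Poincar\'e inequality of order $k$} with constant $\lambda>0$, written $\PI_k(\lambda)$, if
\[
 \lambda\int f^2\dd\mu\le\int|\nabla f|^2\dd\mu
\]
on a subspace of test functions of codimension at most $k$. The usual Poincar\'e inequality is $\PI(\lambda):=\PI_1(\lambda)$.
\end{definition}

For a smooth positive density, $\PI_k(\lambda)$ means that the spectrum of the Dirichlet form below $\lambda$ consists of at most $k$ eigenvalues, counting zero.

The passage from the components to the mixture has been studied in detail. For two components, Chafa\"i and Malrieu~\cite{CM} found that the log-Sobolev constant can degenerate logarithmically in the smaller weight while the Poincar\'e constant does not. Schlichting~\cite{S} obtained bounds of this type in every dimension for components at finite $\chi^2$-distance. Chen, Chewi and Niles-Weed~\cite{CCN} removed the dependence on the weights when all pairwise $\chi^2$-distances are bounded.

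Two properties survive even if the components are far apart. Let every $\mu_i$ in \eqref{e:mix} satisfy $\LSI(\alpha)$ and put $p=\min_ip_i$. Then
\begin{equation}\label{e:easy}
 \mu\ \text{ satisfies }\ \LSI\bigl(\alpha,\log\tfrac1p\bigr)\ \text{ and }\ \PI_k(\alpha).
\end{equation}
Indeed, $\Ent_\mu[f^2]$ is the sum of $\sum_ip_i\Ent_{\mu_i}[f^2]$ and a coarse-grained entropy, which is at most $\log\frac1p\int f^2\dd\mu$. For the second property, which appears in Koehler, Lee and Vuong~\cite{KLV}, take the functions with mean zero under every $\mu_i$.

The main result, Theorem~\ref{t:main}, is a converse to \eqref{e:easy} with the same number of components. Every measure satisfying $\LSI(\alpha,D)$ and $\PI_k(\lambda)$ is a mixture of at most $k$ measures with weights at least $e^{-C(1+D)}$, each satisfying $\LSI(\alpha_*)$ with
\begin{equation}\label{e:main}
 \frac1{\alpha_*}=C\left(\frac{\log^2(2k)}{\alpha}+\frac{1+D}{\lambda}\right).
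\end{equation}
Here and below, $c$ and $C$ are positive universal constants whose values may change from line to line. The second term is the logarithmic blow-up of \cite{CM,S}, and its coefficient does not depend on $k$. The first term carries a factor $\log^2 k$, which Theorem~\ref{t:opt} shows to be necessary in a bound of this form. The same theorem rules out a decomposition with constant $c\alpha$ and a number of components depending only on $D$.

The closest classical result is the lemma of Rothaus~\cite{R}, \cite[Proposition~5.1.3]{BGL}. It is the case $k=1$, with $1/\alpha_*=1/\alpha+(1+D/2)/\lambda$. Miclo~\cite{M} proved that an ergodic reversible semigroup with a defective log-Sobolev inequality has a spectral gap. His proof uses the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan~\cite{LOT}, whose sharp form is due to Li~\cite{L}. Oveis Gharan and Trevisan~\cite{OT} split a graph with $k$ small eigenvalues into at most $k$ expanders, with a loss polynomial in $k$. These results control cuts and spectral gaps, and they give no tight entropy inequality for the pieces. Decompositions with good local constants have been constructed for particular measures, such as Gibbs measures of Morse functions at low temperature~\cite{MS} and Ising models of approximately low rank~\cite{KLV}.

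Section~\ref{s:PI} constructs bounded weights with a Poincar\'e inequality, which serve as the cores of the components. Section~\ref{s:LSI} selects at most $k$ cores and distributes the remaining mass among them by a fixed point argument. Section~\ref{s:ex} contains the examples. Auxiliary facts are collected in the appendix.

\section{Poincar\'e inequality}\label{s:PI}

Lemma~\ref{l:approx} reduces the problem to a compact space. Up to and including Lemma~\ref{l:partition}, $\mu$ is therefore a probability measure with a smooth positive density on a flat torus $X$, and it satisfies $\LSI(\alpha,D)$. Integrals, $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $\mu$ and $L^2(\mu)$. Write $\cE(f,g)=\int\nabla f\cdot\nabla g$ and $\cE(f)=\cE(f,f)$. The Sobolev space $\cH=H^1(X)$ embeds compactly in $L^2(\mu)$, and $\LSI(\alpha,D)$ extends to $\cH$ by density.

For a measurable set $A$, let $\cH(A)$ consist of the functions in $\cH$ that vanish almost everywhere outside $A$, and put
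\[
 \lambda_0(A)=\inf\{\cE(g):g\in\cH(A),\ \|g\|=1\}.
\]
Call $A$ a \emph{well} if $\lambda_0(A)<1$, and let $k(\Omega)$ be the largest number of pairwise disjoint wells in $\Omega$. Jensen's inequality gives $\Ent_\mu[g^2]\ge\|g\|^2\log(1/\mu(A))$ on $\cH(A)$. Hence, with
\[
 \ell:=1+D+2/\alpha,
\]
\begin{equation}\label{e:wells}
 \mu(A)\ge e^{1-\ell}\ \text{ for every well } A,\qquad\text{and}\qquad k(X)\le e^{\ell-1}.
\end{equation}

A \emph{weight} is a bounded measurable function $\omega\ge0$ with $\int\omega>0$. It satisfies $\PI$ or $\LSI$ if the measure $\omega\mu/\int\omega$ does so for all Lipschitz functions. A Lipschitz function $f\ge0$ is \emph{$x$-small} for $\omega$ if $\int_{\{f>0\}}\omega\le e^{-x}\int\omega$. The weight satisfies the Faber--Krahn inequality $\FK(r)$ if
\[
 \int\omega|\nabla f|^2\ge r\,x\int\omega f^2\qquad\text{for all } x\ge\log2\text{ and all $x$-small } f .
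\]
By Lemma~\ref{l:FK}, $\FK(r)$ implies $\LSI(cr)$ and $\PI(cr)$. In the other direction, $\PI(\varrho)$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:half}
 \int\omega|\nabla f|^2\ge\frac\varrho2\int\omega f^2\qquad\text{for all $(\log2)$-small } f .
\end{equation}
The following numbers are fixed throughout:
\[
 \kappa_0=\tfrac1{64},\qquad\kappa_1=10^{-5},\qquad\kappa_2=\kappa_1/64,\qquad\delta=\tfrac1{26}.
\]

The first step converts the number of wells into an inequality of Nash type.

\begin{lemma}[Nash weight]\label{l:nash}
If $k(\Omega)\ge1$, there is a function $F\ge1$ with $\|F\|^2\le81\,k(\Omega)$ such that
\begin{equation}\label{e:nash}
 \|g\|\le\ip{|g|}F\qquad\text{for all } g\in\cH(\Omega)\text{ with }\cE(g)\le\kappa_0\|g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $g\in\cH(\Omega)$ with $g\ge0$, $\|g\|=1$ and $\cE(g)\le\kappa_0$. If it is empty, take $F=1$. Otherwise let $\bar g$ be the element of least norm in its closed convex hull in $L^2(\mu)$. Then $\ip g{\bar g}\ge\|\bar g\|^2$ on $\mathcal K$. So $F=1+\bar g/\|\bar g\|^2$ has the required properties, provided that $\|\bar g\|^2\ge1/(32r)$ with $r=2k(\Omega)$.

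Suppose instead that a finite convex combination $h$ of elements of $\mathcal K$ has $\|h\|^2<1/(32r)$. Draw $g_1,\dots,g_r$ independently according to its coefficients, and put $v_i=(g_i-\max_{j\ne i}g_j)_+$. The sets $\{v_i>0\}$ are disjoint, and almost everywhere
\[
 (g_i-v_i)^2\le\sum_{j\ne i}g_ig_j,\qquad\sum_i|\nabla v_i|^2\le2\sum_i|\nabla g_i|^2 .
\]
The expectation of $\ip{g_i}{g_j}$ is $\|h\|^2$ for $i\ne j$. Thus some outcome has $\sum_i\|g_i-v_i\|^2\le r/32$, and every outcome has $\sum_i\cE(v_i)\le2r\kappa_0$. At least $5r/8$ indices then satisfy both $\|v_i\|\ge\frac12$ and $\cE(v_i)\le8\kappa_0$. This produces more than $k(\Omega)$ disjoint wells in $\Omega$, a contradiction.
\end{proof}

Given $F$, the size of a set is measured by $\sigma(A)=\int_AF^2$. The next construction penalizes the energy by the logarithm of a size. This is the principle behind expander decompositions~\cite{KVV}, and the variational problem is related to the one for the sharp Nash inequality~\cite{CL}. A second minimization caps the height of the minimizer.

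\begin{lemma}[Bounded core]\label{l:core}
Let $\Omega$ and $F$ be as in Lemma~\ref{l:nash}, and let $\kappa\in\{\kappa_1,\kappa_2\}$. Let $A\subseteq\Omega$ satisfy $\lambda_0(A)\le\kappa$ and $\sigma(A)\le s$, where $s\ge3$, and put $L=\log s$. Then there is a nonzero $\psi\in\cH(A)$ with $0\le\psi\le1$ and the following properties.
\begin{enumerate}
\item[(i)] For some $\gamma\ge c\|\psi\|/s$ and all Lipschitz $f$,
\begin{equation}\label{e:sub}
 \cE(\psi f)+\gamma\int F\psi f^2\le\int\psi^2|\nabla f|^2+\frac{\kappa_0}2\|\psi f\|^2 .
\end{equation}
\item[(ii)] The weight $\psi^2$ satisfies $\PI(c/L)$. If $x\ge\log2$ and $f$ is $x$-small for $\psi^2$, then
\[
 \int\psi^2|\nabla f|^2\ge c\min\{1,x/L\}\int\psi^2f^2 .
\]
\item[(iii)] There are $t\ge c/L^2$ and $\chi\in\cH$ with $\one_{\{\psi>2t\}}\le\chi\le\one_{\{\psi>t\}}$ such that $m=\mu(\psi>2t)$ satisfies
\[
 \cE(\chi)\le64\kappa m,\qquad\mu(\psi>t)\le8m,\qquad m\ge c\|\psi\|^2/L^2 .
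\]
In particular, $\lambda_0(\{\psi>t\})\le64\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the first minimization.} Put $\beta=\kappa/L$. By compactness, $\cE(u)+\beta\log(1+\ip uF)$ has a minimizer among the nonnegative $u\in\cH(A)$ of norm one. Since $1+\sqrt s\le s$, the minimum is at most $2\kappa$. Put
\[
 E=\cE(u),\qquad a=\ip uF,\qquad b=\frac\beta{1+a},\qquad\eta=ab,\qquad\theta=E+\frac\eta2 .
\]
By \eqref{e:nash}, $1\le a\le\sqrt s$. Hence $\beta/2\le\eta\le\beta$, $\theta\le3\kappa$ and $b\ge\kappa/(2s)$. Minimality, followed by concavity of the logarithm, gives for all nonzero $g\in\cH(A)$
\begin{align}
 \frac{\cE(g)}{\|g\|^2}&\ge E+\beta\log\frac{1+a}{1+\ip{|g|}F/\|g\|},\label{e:min}\\
 \cE(g)+b\|g\|\ip{|g|}F&\ge(E+\eta)\|g\|^2 .\label{e:lin}
\end{align}

Let $\cH_u$ be the closure in $\cH$ of the set of $g\in\cH$ for which $|g|$ is bounded by a multiple of $u$. This space is stable under multiplication by Lipschitz functions and under composition with Lipschitz maps that fix $0$. Its elements vanish on $\{u=0\}$. Equality holds in \eqref{e:lin} at $u$. Expanding at $u+\varepsilon g$ to second order and passing to the closure yields
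\begin{align}
 \cE(u,g)&=\theta\ip ug-\tfrac b2\ip gF&&\text{for } g\in\cH_u,\label{e:first}\\
 \cE(g)&\ge\theta\|g\|^2&&\text{for } g\in\cH_u\text{ with }\ip gu=0 .\label{e:second}
\end{align}

\emph{Step 2: the second minimization.} On the nonnegative functions in $\cH_u$ consider
\[
 P(g)=\cE(g)+\tfrac b4\|g\|\ip gF-\theta\|g\|^2+2\theta\|(g-\tfrac12)_+\|^2 .
\]
The function $-y^2+2(y-\frac12)_+^2$ increases for $y\ge1$, so $P(\min\{g,1\})\le P(g)$. Therefore $P$ has a minimizer $\psi$ with $0\le\psi\le1$. As $\varepsilon^{-2}P(\varepsilon u)\to-\eta/4$ for $\varepsilon\downarrow0$, one has $P(\psi)<0$ and $\psi\ne0$.

Introduce the measure $\nu=F\psi\,\mu/(a\|\psi\|)$ and its total mass $m_0$. The inequality $P(\psi)<0$ reads $\cE(\psi)/\|\psi\|^2+\eta m_0/4<E+\eta/2$. Combined with \eqref{e:lin} it gives $m_0\ge\frac12$, and combined with \eqref{e:min} it gives $m_0<2+8\log_+m_0$. Thus
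\begin{equation}\label{e:m0}
 \tfrac12\le m_0\le30 .
\end{equation}
With $\gamma=b\|\psi\|/8$, half the derivative of $P$ at $\psi$ in the direction $g$ is
\[
 P'(g)=\cE(\psi,g)-\Bigl(\theta-\frac{\eta m_0}8\Bigr)\ip\psi g+\gamma\ip Fg+2\theta\ip{(\psi-\tfrac12)_+}g .
\]
It vanishes if $g\in\cH_u$ and $|g|$ is bounded by a multiple of $\psi$. Take $g=\psi f^2$ and use the identity
\begin{equation}\label{e:gs}
 \cE(\psi f)=\int\psi^2|\nabla f|^2+\cE(\psi,\psi f^2).
\end{equation}
The result is
\begin{equation}\label{e:subsharp}
 \cE(\psi f)+\gamma\int F\psi f^2\le\int\psi^2|\nabla f|^2+\Bigl(\theta-\frac\eta{16}\Bigr)\|\psi f\|^2 ,
\end{equation}
which contains (i).

\emph{Step 3: proof of (ii).} Since $\ip\psi u>0$, subtracting a constant from $f$ achieves $\ip{\psi f}u=0$. Then \eqref{e:second} and \eqref{e:subsharp} show that $\psi^2$ satisfies $\PI(\eta/16)$.

Let $f$ be $x$-small with $x\ge\log 2$, normalized by $\|\psi f\|=\|\psi\|$. Put
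\[
 R=\|\psi\|^{-2}\int\psi^2|\nabla f|^2,\qquad y=\int f^2\dd\nu .
\]
By \eqref{e:half}, $R\ge\beta/64$, and it may be assumed that $R\le\kappa$. Inserting \eqref{e:lin} for $\psi f$ into \eqref{e:subsharp} and using \eqref{e:m0} gives
\[
 \frac R\eta\ge\frac y8-\int f\dd\nu\ge\frac y8-\sqrt{30y}.
\]
Hence $y\le CR/\beta$.

Now put $K=\frac12e^{x/2}$ and $g=\psi(f-K)_+$. Smallness of $f$ gives $\|g\|\ge\frac12\|\psi\|$, so \eqref{e:subsharp} yields $\cE(g)/\|g\|^2\le\theta+4R\le\kappa_0$. By \eqref{e:nash} and $(f-K)_+\le f^2/(4K)$,
\[
 1\le\ip gF/\|g\|\le a\,y\,e^{-x/2}.
\]
Therefore \eqref{e:min} implies $\theta+4R\ge E+\beta\bigl(x/2-\log(2y)\bigr)$. It follows that $x\le CR/\beta$, which proves (ii).

\emph{Step 4: proof of (iii).} The direction $u$ is admissible, so $P'(u)\ge0$. By \eqref{e:first} with $g=\psi$ and $\ip\psi u\le\|\psi\|$,
\[
 2\theta\|(\psi-\tfrac12)_+\|\ge\Bigl(\frac{m_0}2-\frac{m_0}8-\frac18\Bigr)\eta\|\psi\|\ge\frac\eta{16}\|\psi\| .
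\]
Thus $\mu(\psi>\frac12)\ge c\|\psi\|^2/L^2$. Let $\tau\in\{\frac12,\frac14,\dots\}$ maximize $\tau^3\mu(\psi>\tau)$, and put $t=\tau/2$. Then $m\ge\mu(\psi>\frac12)$ and $\mu(\psi>t)\le8m$. Moreover $\tau\|\psi\|^2\ge\tau^3m\ge\frac18\mu(\psi>\frac12)$, so $t\ge c/L^2$. For $\chi=\min\{1,(\psi/t-1)_+\}$, the equation $P'(\chi)=0$ gives
\[
 \cE(\chi)=\frac1t\,\cE(\psi,\chi)\le\frac\theta t\int_{\{\psi>t\}}\psi\le\theta\sum_{j\ge0}2^{j+1}\mu(\psi>2^jt)\le\theta m\sum_{j\ge0}2^{j+1}8^{1-j}\le64\kappa m .\qedhere
\]
\end{proof}

The core contains a well at the height $t$, which depends on $s$. Counting the components exactly also requires a well at a universal height.

\begin{lemma}[Well at a fixed height]\label{l:flat}
In the setting of Lemma~\ref{l:core}, there is $v\in\cH$ with $0\le v\le\one_{\{\psi>t\}}$ and $\|v\|^2\ge m/81$ such that $\{v>\delta\}$ is a well and property~(i) holds with $v$ in place of $\psi$.
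\end{lemma}

\begin{proof}
Among the $v\in\cH$ with $0\le v\le\one_{\{\psi>t\}}$, minimize
\[
 \cE(v)+\kappa\|v\|^2+\kappa s^{-1/2}\|v\|\ip vF-81\kappa\int v^4 .
\]
The value at $\chi$ is at most $(64+8+8-81)\kappa m=-\kappa m$. Hence a minimizer satisfies
\[
 \cE(v)+\kappa\|v\|^2+\kappa m\le81\kappa\int v^4\le81\kappa\|v\|^2 .
\]
In particular $\|v\|^2\ge m/81$. From $\int v^4\le4\delta^2\|v\|^2+4\|(v-\delta)_+\|^2$ it follows that $\|(v-\delta)_+\|^2\ge\|v\|^2/648$. So $\lambda_0(\{v>\delta\})\le81\cdot648\,\kappa<1$. Finally, the competitors $v(1-\varepsilon f^2)$ with $\varepsilon\downarrow0$ give
\[
 \cE(v,vf^2)+\frac{\kappa\|v\|}{2\sqrt s}\int Fvf^2\le162\,\kappa\|vf\|^2 .
\]
Since $162\kappa\le\kappa_0/2$, the identity \eqref{e:gs} for $v$ completes the proof.
\end{proof}

\section{Log-Sobolev inequality}\label{s:LSI}

The term with $\gamma$ in \eqref{e:sub} is linear in $\psi$, so it dominates where $\psi$ is small. It excludes the extended regions of small weight that cause the blow-up in \cite{CM,S}, and it lets the defective inequality for $\mu$ pass to the cores.

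\begin{lemma}[$\FK$ for the cores]\label{l:coreFK}
In the setting of Lemmas~\ref{l:core} and~\ref{l:flat}, one has $\|\psi\|^2\ge ce^{-\ell}L^{-4}$. The weight $\psi^2$ satisfies $\FK(c/(\ell+L))$, and the weight $\psi^2+v^2$ satisfies $\FK(c/(\ell+L^6))$.
\end{lemma}

\begin{proof}
The set $\{\psi>t\}$ is a well. So \eqref{e:wells} gives $\|\psi\|^2\ge t^2e^{-\ell}$ and $\|v\|^2\ge ce^{-\ell}$.

Let $\varphi\in\{\psi,v\}$. Its constant $\gamma$ in \eqref{e:sub} satisfies $\log(1/\gamma)\le C(\ell+L)$. Let $f$ be $x$-small for $\varphi^2$ with $\|\varphi f\|=1$, and put $R=\int\varphi^2|\nabla f|^2$. Jensen's inequality, the bound $\log(1/\varphi)\le\log(1/\gamma)+\gamma/\varphi$, and \eqref{e:sub} with $F\ge1$ yield
\begin{align*}
 x\le\int\varphi^2f^2\log f^2&=\Ent_\mu[\varphi^2f^2]+2\int\varphi^2f^2\log\frac1\varphi\\
 &\le\Bigl(\frac2\alpha+2\Bigr)(R+1)+D+2\log\frac1\gamma\le C(\ell+L)(R+1).
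\end{align*}
If $R\le\kappa_0/2$, then \eqref{e:sub} shows that \eqref{e:nash} applies to $\varphi f$, and
\[
 1\le\ip{\varphi f}F^2\le\int F\varphi f^2\int_{\{f>0\}}F\varphi\le\gamma^{-1}\sqrt s\,e^{-x/2}\|\varphi\| .
\]
This forces $x\le C_1L$ for a universal $C_1$. Consequently
\begin{equation}\label{e:deep}
 R\ge\frac{cx}{\ell+L}\qquad\text{whenever } x>C_1L .
\end{equation}
For $\psi^2$, the remaining range of $x$ is covered by Lemma~\ref{l:core}(ii).

Let $\omega=\psi^2+v^2$. Then $\psi^2\le\omega\le CL^4\psi^2$ and $\int\omega\le CL^6\|v\|^2$. If $x\ge C_2L$ with $C_2$ large enough, a function that is $x$-small for $\omega$ is $(x/2)$-small for both $\psi^2$ and $v^2$, and the two inequalities \eqref{e:deep} can be added. By the Holley--Stroock principle, $\omega$ satisfies $\PI(c/L^5)$. So \eqref{e:half} covers the range $x<C_2L$.
\end{proof}

The cores are now selected in two stages. Each core of the first stage uses up a well. Each core of the second stage uses up a large amount of the measure $\sigma$.

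\begin{lemma}[Selection of the cores]\label{l:select}
There are weights $\omega_1,\dots,\omega_N$ with $1\le N\le k(X)$ that satisfy $\FK(c/\ell)$ and $\int\omega_i\ge e^{-C\ell}$. Their sum $S$ is at most $3$, and for all Lipschitz $f$,
\begin{equation}\label{e:cover}
 \|f\|^2\le C_3\Bigl(\cE(f)+\int Sf^2\Bigr),
\end{equation}
where $C_3$ is universal.
\end{lemma}

\begin{proof}
Put $s_2=81e^\ell$. For $s=s_2$, Lemma~\ref{l:core} gives $t^2\ge c_4\ell^{-4}$ with a universal $c_4\le1$. Put $s_1=243\,\ell^4/c_4$. At every step, $S$ denotes the sum of the weights chosen so far and $\Omega=\{S<\delta^2\}$. Each new weight will be at most $2$ and will vanish outside $\Omega$, so $S\le3$ throughout.

\emph{First stage.} If $k(\Omega)=0$, the whole selection stops. Otherwise take $F$ from Lemma~\ref{l:nash} for the current $\Omega$. If some $A\subseteq\Omega$ has $\lambda_0(A)\le\kappa_1$ and $\sigma(A)\le s_1$, add the weight $\psi^2+v^2$ belonging to $A$, $\kappa_1$ and $s_1$, and repeat. The well $\{v>\delta\}$ lies in the old $\Omega$ and is disjoint from the new one, so $k(\Omega)$ drops by at least one. The stage therefore ends after $N_1$ steps at a set $\Omega_*$ with $N_1+k(\Omega_*)\le k(X)$.

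\emph{Second stage.} Keep the function $F$ belonging to $\Omega_*$. By \eqref{e:wells}, $\sigma(X)\le s_2$. While $\lambda_0(\Omega)\le\kappa_2$, add the weight $\psi^2$ belonging to $A=\Omega$, $\kappa_2$ and $s_2$. The set $\{\psi>t\}\subseteq\Omega_*$ has $\lambda_0\le64\kappa_2=\kappa_1$. Since the first stage has ended, $\sigma(\{\psi>t\})>s_1$, and hence $\int\psi^2F^2\ge t^2s_1\ge243$. On the other hand, $\int SF^2\le243\,k(\Omega_*)$. So this stage has at most $k(\Omega_*)$ steps.

Altogether $N\le k(X)$, and the final set satisfies $\lambda_0(\Omega)>\kappa_2$. In particular $N\ge1$. Since $\log^6s_1\le C\ell$ and $\log s_2\le C\ell$, Lemma~\ref{l:coreFK} gives the stated properties of the weights.

It remains to prove \eqref{e:cover}. Write $S=\sum\varphi^2$, where $\varphi$ runs over all the chosen functions $\psi$ and $v$. By \eqref{e:sub},
\[
 \int f^2|\nabla\varphi|^2\le2\cE(\varphi f)+2\int\varphi^2|\nabla f|^2\le4\int\varphi^2|\nabla f|^2+\int\varphi^2f^2 .
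\]
The function $g=f\,(1-\sqrt S/\delta)_+$ belongs to $\cH(\Omega)$, and $|\nabla\sqrt S|^2\le\sum|\nabla\varphi|^2$. Hence $\kappa_2\|g\|^2\le\cE(g)\le C(\cE(f)+\int Sf^2)$. Together with $|f-g|\le|f|\sqrt S/\delta$, this gives \eqref{e:cover}.
\end{proof}

All of $\mu$ must now be distributed among the cores. The log-Sobolev inequality is not a convex condition on the measure, as the blow-up for mixtures shows, so convex duality does not apply directly. Instead, every convex combination of test functions is assigned an explicit partition of unity for which the desired inequality holds on average. Brouwer's theorem then removes the average, as in the classical existence proof for equilibrium prices~\cite{G}.

For measurable $0\le w\le1$ put
\[
 \cI_w(f)=\int wf^2\log\frac{f^2}{\int wf^2}=\Ent_\mu[wf^2]+\int wf^2\log\frac1w ,
\]
with value $0$ if $\int wf^2=0$. By Jensen's inequality, $\cI_w(f)\ge0$, and
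\begin{equation}\label{e:jensen}
 \cI_w(f)\ge x\int wf^2\qquad\text{if }\int_{\{f\ne0\}}w\le e^{-x}.
\end{equation}

\begin{lemma}[Partition of unity]\label{l:partition}
Let $\omega_1,\dots,\omega_N$ be as in Lemma~\ref{l:select}. Put $q=3\log(eN)$ and $\Theta=2D+q+8q^2/\alpha$. There are measurable $w_1,\dots,w_N\ge0$ with $\sum_iw_i=1$ such that, for every $i$ and every Lipschitz $f$,
\begin{equation}\label{e:part}
 \int w_if^2+\frac1\Theta\,\cI_{w_i}(f)\le(1+3C_3)\Bigl(\int w_i|\nabla f|^2+\int\omega_if^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The partitions of unity form a weak-$*$ compact subset of $L^\infty(\mu)^N$, and both sides of \eqref{e:part} are weak-$*$ continuous in $w_i$. It is therefore enough to satisfy \eqref{e:part} for finitely many pairs $(i(j),f_j)$, up to an arbitrarily small error.

Fix $\varepsilon>0$. For a probability vector $\tau=(\tau_j)$ define
\[
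 R_i=\Bigl(\varepsilon+\sum_{j:\,i(j)=i}\tau_jf_j^2\Bigr)^{1/2},\qquad g=\Bigl(\sum_iR_i^{-q}\Bigr)^{-1/q},\qquad w_i=\Bigl(\frac g{R_i}\Bigr)^q .
\]
These functions are positive and Lipschitz, $\sum_iw_i=1$, and $g\le R_i$ for every $i$. Put $\Gamma=\sum_j\tau_jw_{i(j)}|\nabla f_j|^2$. Since $\nabla g=\sum_iw_i(g/R_i)\nabla R_i$, the Cauchy--Schwarz inequality gives
\[
 |\nabla g|^2\le\sum_iw_i|\nabla R_i|^2\le\Gamma .
\]
Use $R_i=g\,w_i^{-1/q}$, the bound $\log(1/w_i)\le(q/e)w_i^{-1/q}$ and $N^{3/q}\le e$. This yields the pointwise estimates
\begin{align*}
 \sum_iw_iR_i^2&=g^2\sum_iw_i^{1-2/q}\le N^{2/q}g^2\le2g^2,\\
 \sum_iw_iR_i^2\log\frac1{w_i}&\le\frac qe\,g^2\sum_iw_i^{1-3/q}\le qg^2,\\
 \sum_iR_i^2|\nabla\sqrt{w_i}|^2&=\frac{q^2}4\sum_iw_iR_i^2\Bigl|\frac{\nabla g}g-\frac{\nabla R_i}{R_i}\Bigr|^2\le\frac32q^2\,\Gamma .
\end{align*}
The last one implies $\sum_j\tau_j\cE(\sqrt{w_{i(j)}}f_j)\le4q^2\int\Gamma$. Applying $\LSI(\alpha,D)$ to each $\sqrt{w_{i(j)}}f_j$ gives
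\[
 \sum_j\tau_j\,\cI_{w_{i(j)}}(f_j)\le\frac{8q^2}\alpha\int\Gamma+(2D+q)\|g\|^2\le\Theta\Bigl(\int\Gamma+\|g\|^2\Bigr).
\]
Moreover $\sum_j\tau_j\int w_{i(j)}f_j^2\le2\|g\|^2$. By \eqref{e:cover} and $g\le R_i$,
\[
 \|g\|^2\le C_3\Bigl(\int\Gamma+\sum_j\tau_j\int\omega_{i(j)}f_j^2+3\varepsilon\Bigr).
\]

Let $V_j(\tau)$ be the left side of \eqref{e:part} for the pair $(i(j),f_j)$, minus the right side, minus $9C_3\varepsilon$. The functions $V_j$ are continuous, and the estimates above say that $\sum_j\tau_jV_j(\tau)\le0$ for all $\tau$. By Brouwer's theorem, the map
\[
 \tau\longmapsto\left(\frac{\tau_j+V_j(\tau)_+}{1+\sum_lV_l(\tau)_+}\right)_j
\]
has a fixed point. There $V_j(\tau)_+=\tau_j\sum_lV_l(\tau)_+$. If the last sum were positive, then $V_j(\tau)>0$ whenever $\tau_j>0$, contradicting $\sum_j\tau_jV_j(\tau)\le0$. Hence $V_j(\tau)\le0$ for every $j$.
\end{proof}

\begin{theorem}[Tightening by mixtures]\label{t:main}
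There is a universal constant $C$ with the following property. Let $n,k\ge1$, and let $\mu$ be a probability measure on $\R^n$ satisfying $\LSI(\alpha,D)$ and $\PI_k(\lambda)$. Then $\mu=\sum_{i=1}^Np_i\mu_i$ with $N\le k$ and $p_i\ge e^{-C(1+D)}$, where every $\mu_i$ is a probability measure satisfying $\LSI(\alpha_*)$ with
\[
 \frac1{\alpha_*}=C\left(\frac{\log^2(2k)}\alpha+\frac{1+D}\lambda\right).
\]
\end{theorem}

\begin{proof}
First stay on the torus. Put $W_i=w_i+\omega_i$ and drop the index $i$. The choice $f=1$ in \eqref{e:part} gives $\int W\le C\int\omega$. Applying \eqref{e:part} to a function minus its $\omega$-mean shows that $W$ inherits $\PI(c/\ell)$ from $\omega$.

Let $f$ be $x$-small for $W$. If $x$ exceeds a universal constant, then $f$ is $(x/2)$-small for $\omega$ and $\int_{\{f>0\}}w\le e^{-x/2}$. So $\int\omega f^2\le(C\ell/x)\int\omega|\nabla f|^2$, and \eqref{e:jensen} and \eqref{e:part} give
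\[
 \Bigl(1+\frac x{2\Theta}\Bigr)\int wf^2\le C\Bigl(1+\frac\ell x\Bigr)\int W|\nabla f|^2 .
\]
Hence $x\int Wf^2\le C(\Theta+\ell)\int W|\nabla f|^2$. For bounded $x\ge\log2$ the same follows from \eqref{e:half}. By Lemma~\ref{l:FK}, $W$ satisfies $\LSI(c/(\Theta+\ell))$.

Define $p_i\mu_i=W_i\,\mu/(1+S)$. These measures add up to $\mu$. Since $1\le1+S\le4$, the weights are at least $e^{-C\ell}$, and the Holley--Stroock principle changes the constant by at most a factor $4$. By \eqref{e:wells}, $q\le3\ell$, so $\Theta+\ell\le C(\ell+\log^2(2N)/\alpha)$.

After a dilation of the torus, the following has been proved for every $\Lambda>0$. If there are at most $k$ disjoint sets with $\lambda_0<\Lambda$, then $\mu$ is a mixture of at most $k$ measures satisfying $\LSI(\alpha_*)$, with
\begin{equation}\label{e:torus}
 p_i\ge e^{-C(1+D+\Lambda/\alpha)},\qquad\frac1{\alpha_*}=C\left(\frac{\log^2(2k)}\alpha+\frac{1+D}\Lambda\right).
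\end{equation}

Under $\PI_k(\lambda)$, this assumption holds for every $\Lambda\le\lambda$. Otherwise $k+1$ disjointly supported functions would span a space on which $\cE(f)<\lambda\|f\|^2$ for $f\ne0$, and smooth approximations of them would do the same. The choice $\Lambda=\min\{\lambda,\alpha(1+D)\}$ proves the theorem on the torus. Lemma~\ref{l:approx} transfers it to $\R^n$.
\end{proof}

\begin{remark}
Together with \eqref{e:easy}, the theorem allows a mixture to be regrouped. Let $\mu$ be a mixture of any number of measures satisfying $\LSI(\alpha)$, with weights at least $p$, and let $\mu$ satisfy $\PI_k(\lambda)$. Then $\mu$ is also a mixture of at most $k$ measures with inverse log-Sobolev constant at most $C(\log^2(2k)/\alpha+\log(e/p)/\lambda)$. The proof is one of existence, and the new components have merely measurable densities with respect to $\mu$.
\end{remark}

\begin{corollary}\label{c:defect}
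Let $\mu$ be a probability measure on $\R^n$ satisfying $\LSI(\alpha,D)$, and let $0<\varepsilon\le1$. Then $\mu$ is a mixture of at most $e^{D+\varepsilon}$ measures with weights at least $e^{-C(1+D)}$, each satisfying $\LSI(\alpha_*)$ with
\[
 \frac1{\alpha_*}=\frac C\alpha\left((1+D)^2+\frac{1+D}\varepsilon\right).
\]
\end{corollary}

\begin{proof}
On the torus take $\Lambda=\varepsilon\alpha/2$. As in \eqref{e:wells}, there are at most $e^{D+\varepsilon}$ disjoint sets with $\lambda_0<\Lambda$. Apply \eqref{e:torus} and Lemma~\ref{l:approx}.
\end{proof}

The number of components cannot be lowered below $\lfloor e^D\rfloor$, since the uniform measure on $k$ points satisfies $\LSI(\alpha,\log k)$ for every $\alpha$.

\section{Examples}\label{s:ex}

Two examples show in which sense Theorem~\ref{t:main} and Corollary~\ref{c:defect} are optimal.

\begin{theorem}[Optimality]\label{t:opt}
\leavevmode
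\begin{enumerate}
\item[(a)] Let $k\ge256$ and $a,b>0$. Suppose that, for all $\alpha,D,\lambda$, every probability measure on $\R^3$ satisfying $\LSI(\alpha,D)$ and $\PI_k(\lambda)$ is a mixture of at most $k$ measures satisfying $\LSI(\alpha_*)$ with $1/\alpha_*=a/\alpha+b(1+D)/\lambda$. Then
\[
 b\ge c\qquad\text{and}\qquad a\ge\frac{c\,\log^2k}{\log^2(2+b)} .
\]
\item[(b)] For every $D\ge8$ and every $M\ge1$, there is a probability measure on $\R^3$ that satisfies $\LSI(1,D)$ and is not a mixture of at most $M$ measures satisfying $\LSI(CD^{-2}\log^2D)$.
\end{enumerate}
\end{theorem}

Part (b) shows that the exponent $2$ in Corollary~\ref{c:defect} is optimal. It leaves a gap of order $\log^2D$, which is not closed here.

\subsection{Mixture of two uniform measures}

This example exhibits the blow-up of \cite{CM,S}. For $0<\eta<1$, let $\nu_\eta$ have a density proportional to $\one_{[0,1]}+\eta\one_{[1,2]}$ on a line in $\R^3$. The density is nonincreasing, so $\int(f-f(0))^2\dd\nu_\eta\le4\int|f'|^2\dd\nu_\eta$. The function $(y-1)_+$ shows that $\LSI(r)$ for $\nu_\eta$ requires $1/r\ge\frac16\log(1/\eta)$.

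Let $\mu$ be the average of $\nu_\eta$ and $k-1$ distinct point masses off $[0,2]$. It satisfies $\PI_k(\frac14)$ and, by \eqref{e:easy}, $\LSI(c,\log(2k/\eta))$. The support of $\mu$ has $k$ connected parts, and a component with a Poincar\'e inequality lives on only one of them. So $\nu_\eta$ is itself a component of every admissible decomposition into at most $k$ measures. Letting $\eta\to0$ proves $b\ge c$.

\subsection{Expanders attached to point masses}

\emph{Construction.} Fix $k\ge256$, $M\ge1$ and $0<\varepsilon\le\frac12$, and put $H=\lfloor\frac14\log_2k\rfloor\ge2$. For arbitrarily large $m$ there is a $3$-regular graph $G$ on $m$ vertices whose spectral gap is bounded below by a universal constant~\cite{HLW}. Regard its edges as unit intervals with length measure. The discrete Poincar\'e inequality and the one on each edge show that this metric graph satisfies $\PI(c)$. Since $k\ge3\cdot2^{2H}$, the vertices can be coloured greedily with $k$ colours so that vertices of equal colour are more than $2H$ apart. Below, $T=\log m$, and $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ with $k,M,\varepsilon$ fixed.

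Let $Y$ be the disjoint union of $\lceil m^\varepsilon\rceil$ copies of $G$, and add points $z_1,\dots,z_k$. Join every vertex of colour $i$ to $z_i$ by a \emph{tail}. This is an interval $[0,\rho]$ with $\rho=T^{2/3}$ and density $H^{-2}e^y$, where $y=0$ is the vertex. Give each $z_i$ a point mass equal to the total mass of $Y$ and all the tails. Let $\mu$ be the normalized measure. Then $\mu(\{z_i\})\ge1/(2k)$, and one copy of $G$, with or without its tails, has measure $m^{-\varepsilon+o(1)}$.

Realize this graph in $\R^3$ by smooth arcs of the prescribed lengths that meet only at their endpoints. An inequality with the derivative along the arcs implies the one with the full gradient. Conversely, a function that is smooth on the arcs and constant near their endpoints extends to $\R^3$ with vanishing normal derivative. By approximation, a log-Sobolev inequality in $\R^3$ for a component of $\mu$ therefore holds for continuous piecewise linear functions on the graph, with the derivative along the arcs. In the rest of this section, $\cE$ denotes the energy along the arcs.

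\medskip
\emph{Inequalities for $\mu$.} If $g(\rho)=0$ on a tail, then
\[
 g(0)^2\le\int_0^\rho|g'|^2e^y\dd y,\qquad\int_0^\rho g^2e^y\dd y\le4\int_0^\rho|g'|^2e^y\dd y .
\]
Hence $\|g\|^2\le CH^2\cE(g)$ whenever $g$ vanishes at all the $z_i$. If in addition $\mu(g\ne0)\le4m^{-2\varepsilon}$, then $g$ vanishes on half of each copy of $G$, and the Poincar\'e inequality for $G$ improves this to $\|g\|^2\le C\cE(g)$.

Let $\|f\|=1$. The two bounds, applied to $(|f|-\sqrt{2k})_+$ and $(|f|-\frac12m^\varepsilon)_+$, give
\[
 \int_{\{f^2>8k\}}f^2\le CH^2\cE(f),\qquad\int_{\{f^2>m^{2\varepsilon}\}}f^2\le C\cE(f).
\]
For large $m$ the density of $\mu$ on the arcs is at least $2m^{-3}$, so $\sup f^2\le m^3(1+\cE(f))$ on the graph. Splitting the entropy at the levels $8k$ and $m^{2\varepsilon}$ yields
\[
 \Ent_\mu[f^2]\le\log(8k)+2\varepsilon T\min\{1,CH^2\cE(f)\}+CT\,\cE(f).
\]
Thus, for large $m$, the measure $\mu$ satisfies
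\begin{equation}\label{e:exineq}
 \PI_k\Bigl(\frac c{H^2}\Bigr),\qquad\LSI\Bigl(\frac cT,\,3\varepsilon T\Bigr),\qquad\LSI\Bigl(\frac c{T(1+\varepsilon H^2)},\,\log(8k)\Bigr).
\end{equation}

\begin{lemma}\label{l:lower}
Let $J=\lceil\log(1/\varepsilon)\rceil$, $K=300J^2$ and $r=K/(H^2T)$. For large $m$, the measure $\mu$ is not a mixture of at most $M$ measures satisfying $\LSI(r)$.
\end{lemma}

\begin{proof}
Suppose that $\mu=\sum_jw_j\mu$ is such a decomposition. In this proof, rescale $\mu$ so that $Y$ has mass one. Keep only the indices with $\int_Yw_j\ge1/(2M)$. They carry at least half of the mass of $Y$.

The first step shows that each component has little mass on the tails of all colours but one. Let $B_i$ consist of $z_i$ and the parts $y\ge1$ of the tails of colour $i$. Let $i(j)$ maximize $\int_{B_i}w_j$, and call the tails of the other colours \emph{foreign} to $j$. The parts $y\le1$ of all tails have total mass at most $2H^{-2}\le1$. For $i\ne i(j)$, apply $\PI(r)$ for the $j$-th component to the function equal to $\min\{y,1\}$ on the tails of colour $i$, to $1$ at $z_i$, and to $0$ elsewhere. This gives $\int_{B_i}w_j\le2/r$. So the foreign tails have total $w_j\mu$-mass $O(T)$.

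Let $d_j:Y\to[0,\infty]$ be the distance within $Y$ to the vertices of colour $i(j)$. Let $\zeta$ be the sum over the retained $j$ of the images of $w_j\mu|_Y$ under $d_j$. Its total mass lies in $[\frac12,1]$.

Take a continuous piecewise linear $\phi:[0,\infty]\to[0,1]$ that is constant on $[H,\infty]$, and put $f_j=\phi(d_j)$ on $Y$. Extend $f_j$ by $\phi(0)(1-y)_+$ on the tails of colour $i(j)$, and linearly to $0$ along the full length of each foreign tail. Put $f_j(z_i)=0$ for all $i$. The foreign tails contribute $O(T/\rho^2)=o(1)$ to the energy. Hence
\[
 \sum_j\int w_j|f_j'|^2\le\int|\phi'|^2\dd\zeta+2H^{-2}\phi(0)^2+o(1).
\]

The function $f_j$ is a sum of disjointly supported functions, one for each copy of $G$ with its tails. Each is nonzero on a set of probability at most $m^{-\varepsilon+o(1)}$ under the $j$-th component. Applying $\LSI(r)$ and Jensen's inequality to each of them gives $\int w_j|f_j'|^2\ge\frac14r\varepsilon T\int w_jf_j^2$. Therefore
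\begin{equation}\label{e:copy}
 \frac{\varepsilon K}4\int\phi^2\dd\zeta\le H^2\int|\phi'|^2\dd\zeta+2\phi(0)^2+o(1).
\end{equation}
If $\phi=0$ on $[H,\infty]$, the colouring splits $f_j$ further, into one function for each vertex of colour $i(j)$. Each of these is nonzero on a set of probability at most $m^{-1+o(1)}$. In this case
\begin{equation}\label{e:ball}
 \frac K4\int\phi^2\dd\zeta\le H^2\int|\phi'|^2\dd\zeta+2\phi(0)^2+o(1).
\end{equation}

Three choices of $\phi$ lead to a contradiction. First let $\phi=1$ on $[0,H/2]$, decreasing linearly to $0$ at $H$. Then \eqref{e:ball} gives $\zeta([0,H/2])\le\frac14$, so $\zeta([H/2,\infty])\ge\frac14$.

Next consider the intervals
\[
 I_h=\Bigl[\frac H4-\frac{hH}{4J},\ \frac H2+\frac{hH}{4J}\Bigr],\qquad h=0,\dots,J .
\]
Let $\phi=1$ on $I_h$, decreasing linearly to $0$ at the endpoints of $I_{h+1}$. Then \eqref{e:ball} gives $\zeta(I_h)\le\frac{64}{300}\zeta(I_{h+1})+o(1)$. Iterating, $\zeta(I_0)\le e^{-J}\le\varepsilon$ for large $m$.

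Finally let $\phi$ increase linearly from $0$ to $1$ on $I_0$ and be constant on either side. Then \eqref{e:copy} gives $\varepsilon K/16\le16\varepsilon+o(1)$. This contradicts $K\ge300$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
The bound $b\ge c$ was shown above. For the other bound in (a), take $M=k$. The first two inequalities in \eqref{e:exineq} and Lemma~\ref{l:lower} imply
\[
 \frac{H^2T}{300J^2}\le CaT+Cb\,\varepsilon H^2T .
\]
Choose $\varepsilon=c'(2+b)^{-2}$ with $c'$ a small universal constant. Since $\varepsilon J^2\le C\sqrt\varepsilon$, the last term is at most half of the left side. Hence $a\ge cH^2/J^2\ge c\log^2k/\log^2(2+b)$.

For (b), take $k=\lfloor e^D/8\rfloor$ and $\varepsilon=H^{-2}$. By the last inequality in \eqref{e:exineq}, $\mu$ satisfies $\LSI(c/T,D)$. The constant excluded by Lemma~\ref{l:lower} is at most $CT^{-1}D^{-2}\log^2D$. A dilation of $\R^3$ finishes the proof.
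\end{proof}

\appendix
\section{Faber--Krahn criterion and approximation}

Three classical facts are used.
\begin{itemize}
\item $\LSI(\alpha)$ implies $\PI(\alpha)$ \cite[Proposition~5.1.3]{BGL}.
\item The Holley--Stroock principle~\cite{HS}: multiplying a measure by a function with values in $[a,b]\subset(0,\infty)$ and normalizing preserves $\PI$ and $\LSI$, with the constant multiplied by $a/b$.
\item The inequality of Rothaus~\cite{R}, \cite[Lemma~5.1.4]{BGL}: for a probability measure $\pi$, a bounded $f$ and $a\in\R$, one has $\Ent_\pi[(f+a)^2]\le\Ent_\pi[f^2]+2\int f^2\dd\pi$.
\end{itemize}
The next lemma is a form of the capacity criterion of Barthe and Roberto~\cite{BR}. Its proof by truncation is included for completeness.

\begin{lemma}[Faber--Krahn criterion]\label{l:FK}
A weight satisfying $\FK(r)$ satisfies $\LSI(cr)$, and hence $\PI(cr)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the normalized weighted measure, and let $f$ be Lipschitz with median $0$. Let $g$ be $f_+$ or $f_-$, scaled so that $\int g^2\dd\pi=1$. For $j\in\mathbb Z$, the function $\min\{(g-2^j)_+,2^j\}$ is $x_j$-small with $x_j=\max\{\log2,\,j\log4\}$. Summing $\FK(r)$ over $j$ gives
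\[
 \int|\nabla g|^2\dd\pi\ge r\sum_jx_j4^j\,\pi(g\ge2^{j+1})\ge cr\int g^2(1+\log_+g^2)\dd\pi .
\]
By homogeneity, $\Ent_\pi[f_\pm^2]+2\int f_\pm^2\dd\pi\le(C/r)\int|\nabla f_\pm|^2\dd\pi$. Now use $\Ent_\pi[f^2]\le\Ent_\pi[f_+^2]+\Ent_\pi[f_-^2]$ and the inequality of Rothaus.
\end{proof}

\begin{lemma}[Approximation by tori]\label{l:approx}
Let $\mu$ be a probability measure on $\R^n$, and let $\mu^{(j)}$ be the image of $\mu*\mathcal N(0,j^{-1}\mathrm{Id})$ on $\R^n/(j\mathbb Z)^n$. Then $\mu^{(j)}$ has a smooth positive density. It inherits $\LSI(\alpha,D)$ and $\PI_k(\lambda)$ from $\mu$, with $1/\alpha$ and $1/\lambda$ increased by $1/j$.

Suppose that every $\mu^{(j)}$ is a mixture of at most $k$ measures satisfying $\LSI(r_j)$, with weights at least $p>0$, and that $r_j\to r>0$. Then $\mu$ is a mixture of at most $k$ measures satisfying $\LSI(r)$, with weights at least $p$.
\end{lemma}

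\begin{proof}
Let $Q$ denote convolution with the Gaussian, and regard functions on the torus as periodic functions. The Gaussian Poincar\'e and log-Sobolev inequalities give
\begin{align*}
 \int f^2\dd\mu^{(j)}&\le\frac1j\int|\nabla f|^2\dd\mu^{(j)}+\int(Qf)^2\dd\mu,\\
 \Ent_{\mu^{(j)}}[f^2]&\le\frac2j\int|\nabla f|^2\dd\mu^{(j)}+\Ent_\mu[Q(f^2)] .
\end{align*}
Both $|\nabla Qf|^2$ and $|\nabla\sqrt{Q(f^2)}|^2$ are at most $Q(|\nabla f|^2)$. Requiring $Qf$ to lie in a subspace of codimension $k$ imposes at most $k$ linear conditions on $f$. This proves the first assertion.

Viewed as measures on $[-j/2,j/2)^n$, the $\mu^{(j)}$ converge weakly to $\mu$. Their components are bounded by $\mu^{(j)}/p$ and hence form a tight family. Along a subsequence, the number of components is constant and the weights and components converge. The log-Sobolev inequality passes to the limit for compactly supported test functions, and then to all test functions by a cutoff.
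\end{proof}

\end{document}
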